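# Information-Directed Sampling as a Top-Two Rule: A Sharp Competitive Ratio for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear bandit with finitely many actions, the optimal regret on a fixed instance grows like $c^*\log n$, where $c^*$ is the Graves–Lai constant. Optimism and Thompson sampling can miss this constant by an arbitrary factor, already in the plane. Information-directed sampling (IDS) values the indirect information that those methods ignore, and a frequentist modification of it is known to attain $c^*$. This paper shows that the original Bayesian rule does not, and determines the size of the loss.

In dimension $d$, the lower limit of the regret of IDS divided by $c^*\log n$ lies almost surely in $[1,d-1]$, and the upper limit is at most $4(d-1)$. The constant $d-1$ is sharp. For every $d\ge3$ it is approached on open sets of instances, under every Gaussian prior, and this lower bound also holds for expected regret. In the plane the ratio converges to one. The proofs show that IDS eventually behaves as a top-two rule, which balances the evidence against the challengers of the leading action. The balance holds only to first order in the exponent, and the remaining fluctuations cause the loss.

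## 1 Introduction

A learner repeatedly chooses among finitely many actions whose mean rewards are linear in an unknown vector. An action known to be poor may then be the cheapest way to compare two good ones. The least attainable regret is $c^*\log n$, where $c^*$ is the value of an experimental design problem. Lattimore and Szepesvári (2017) showed that optimism and Thompson sampling can be arbitrarily far from this value. They pointed to the information-theoretic approach of Russo and Van Roy as a possible remedy.

That approach, *information-directed sampling*, minimizes in each period the ratio of squared expected regret to information gained about the optimal action. There is evidence that it might be asymptotically optimal. Russo and Van Roy (2018, Section 7.3) report simulations suggesting optimal scaling with independent arms. Kirschner, Lattimore, Vernade and Szepesvári (2021) prove that a frequentist variant attains $c^*$ in linear bandits, and argue that its information gain approximates the Bayesian one. This leaves open whether IDS itself attains $c^*$.

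We settle the question for both the mutual-information and the variance-based versions of IDS.

1. **IDS is not asymptotically optimal.** In every dimension $d\ge3$, its regret exceeds $c^*\log n$ by a constant factor on an open set of instances. This holds almost surely and in expectation, whatever Gaussian prior is used. Five actions in $\mathbb R^3$ suffice, and their gaps can be arbitrarily small.

2. **The worst-case factor is $d-1$.** The factor can be made arbitrarily close to $d-1$. Conversely, on every instance, its lower limit along almost every sample path is at most $d-1$, and its upper limit is at most $4(d-1)$.

3. **There is no loss in the plane.** For $d=2$, regret is almost surely asymptotic to $c^*\log n$. The standard two-dimensional counterexample to optimism therefore cannot reveal the failure.

The argument adapts the analysis of top-two sampling in Russo (2020). There, the posterior conditioned on the leading arm being wrong concentrates on the alternatives with the least evidence against them. An alternative that has received too much effort is ignored until the others catch up. We show that the same conditional posterior drives IDS, so IDS also equalizes evidence.

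When each alternative can be examined in only one way, equal evidence determines the allocation. In a linear model, many allocations produce equal evidence, at very different costs, and IDS can settle on an expensive one.

### 1.1 Main Contributions

To our knowledge, these are the first instance-dependent regret asymptotics for the original IDS rule in general finite-action linear bandits. The analysis has three parts:

- an expansion of the information gain that holds under adaptive sampling;
- a competitive analysis of the resulting greedy design rule;
- a family of instances on which that rule can be analyzed from any initial condition.

The upper bounds are statements about sample paths, as in Russo (2020). We do not claim upper bounds on expected regret.

### 1.2 Related Literature

**Asymptotically optimal structured bandits.** Graves and Lai (1997) extended the lower bound of Lai and Robbins (1985) to structured problems. In the linear model, the bound is attained by policies that estimate and track the optimal allocation (Lattimore and Szepesvári, 2017; Combes et al., 2017), and by primal-dual methods (Degenne et al., 2020; Tirinzoni et al., 2020). All of these are built around the program that defines $c^*$.

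**Information-directed sampling.** The guarantees of Russo and Van Roy (2018) concern Bayesian regret and are of order $\sqrt n$. Singhvi et al. (2026) prove first-order Bayes optimality in a different regime, where the horizon is proportional to a growing dimension.

The closest work is Kirschner et al. (2021). Their algorithm uses optimistic gap estimates, an explicit exploitation test, and exponential weights on alternatives with a vanishing learning rate. They observe that IDS is almost greedy, relate the Bayesian gain to the nearest alternative parameters, and remark on a resemblance to top-two Thompson sampling. Proposition 2 below is a rigorous form of that relation for the unmodified rule. Its weights are posterior probabilities, which correspond to a constant learning rate.

**Greedy experimental design.** Sequential greedy designs go back at least to Wynn (1970). Related rules are used for linear best-arm identification by Soare et al. (2014) and Xu et al. (2018). That greedy steps are unreliable for nonsmooth design objectives is a familiar concern (Wang et al., 2021). Here the rule is smoothed by a random posterior, and we need its exact worst-case loss. Our log-determinant argument is a version of the elliptical potential argument (Abbasi-Yadkori et al., 2011).

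## 2 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ consist of $k$ actions. In round $n$ the learner chooses $X_n\in\mathcal X$ and observes $Y_n=\langle X_n,\theta^*\rangle+Z_n$, where the $Z_n$ are independent standard normal variables. The vector $\theta^*$ is fixed and unknown.

**Assumption 1.** *The set $\mathcal X$ spans $\mathbb R^d$, where $d\ge2$. The maximizer $x^*$ of $\langle x,\theta^*\rangle$ over $\mathcal X$ is unique and nonzero.*

Write $\Delta_x=\langle x^*-x,\theta^*\rangle$ for the gap of $x$, and $R_n=\sum_{t<n}\Delta_{X_t}$ for the regret. With $V(w)=\sum_xw_xxx^\top$, the Graves–Lai constant is

$$
c^*=\inf\Big\{\sum_xw_x\Delta_x:\ w\ge0,\ \ (a-x^*)^\top V(w)^{-1}(a-x^*)\le\tfrac12\Delta_a^2\ \text{ for all }a\ne x^*\Big\}.\tag{1}
$$

Any policy whose expected regret is subpolynomial on every instance satisfies $\liminf\mathbf E R_n/\log n\ge c^*$, and this bound is attainable (Lattimore and Szepesvári, 2017).

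**Prior and Posterior Distributions.** The learner starts from any nondegenerate Gaussian prior $N(\hat\theta_1,\Sigma_1)$. The posterior before round $n$ is $\Pi_n=N(\hat\theta_n,\Sigma_n)$, where

$$
\Sigma_n^{-1}=V_n=\Sigma_1^{-1}+\sum_{t<n}X_tX_t^\top.
$$

We write $\mathbf E_n$ for expectation over $\theta\sim\Pi_n$.

**Optimal Action Probabilities.** Let $x(\theta)$ be the optimal action under $\theta$. It is unique for $\Pi_n$-almost every $\theta$. Set

$$
\alpha_{n,a}=\Pi_n(x(\theta)=a),\qquad\varepsilon_n=1-\alpha_{n,x^*},\qquad q_{n,a}=\alpha_{n,a}/\varepsilon_n\quad(a\ne x^*).
$$

Thus $q_n$ is the law of the second candidate drawn by top-two Thompson sampling when its first candidate is $x^*$.

**Further Notation.** Let $N_{n,x}$ count the plays of $x$ before round $n$. A round with $X_n\ne x^*$ is an *exploration round*, and $S_n$ counts these before round $n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

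## 3 The Algorithm

The posterior expected regret of action $x$ is $r_n(x)=\mathbf E_n\langle x(\theta)-x,\theta\rangle>0$. Let $\delta_n=\min_xr_n(x)$.

Russo and Van Roy (2018) consider two measures of information. The first is the mutual information $I_n(x)$ between $x(\theta)$ and $\langle x,\theta\rangle+Z$, where $Z$ is an independent standard normal variable. The second is

$$
v_n(x)=\sum_a\alpha_{n,a}\big\langle x,\ \mathbf E_n[\theta\mid x(\theta)=a]-\hat\theta_n\big\rangle^2.
$$

Throughout, the *gain* $g_n$ is either $I_n$ or $v_n/2$. IDS draws $X_n$ from a distribution

$$
\psi_n\in\arg\min_\psi\ \frac{\big(\sum_x\psi(x)r_n(x)\big)^2}{\sum_x\psi(x)g_n(x)},\tag{2}
$$

with ties broken arbitrarily. We use this definition only through its first-order conditions.

**Lemma 1.** *Let $\bar r_n$ and $\bar g_n$ be the averages of $r_n$ and $g_n$ under $\psi_n$. For every action $x$,*

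$$
g_n(x)/\bar g_n\le(2r_n(x)-\bar r_n)/\bar r_n,\tag{3}
$$

*with equality when $\psi_n(x)>0$. Consequently,*

$$
\bar r_n\le2\delta_n\qquad\text{and}\qquad\bar g_n\ge\frac{\delta_n\,g_n(x)}{2r_n(x)}\quad\text{for every }x.\tag{4}
$$

*Proof.* Differentiating the logarithm of the objective in (2) toward the point mass at $x$ gives (3). Both sides of (3) average to one under $\psi_n$, so equality holds on its support. The bounds in (4) follow from $g_n\ge0$ and $\bar r_n\ge\delta_n$. ∎

## 4 An Illustrative Example

The calculation in this section is informal. Section 6.6 gives a rigorous version.

Take $d=3$. Two actions, called *rivals*, each have gap $L$, and neither is informative about the other. One play of a rival yields evidence $L^2/2$ against it. Raising the evidence against both to $\log n$ therefore costs $(4/L)\log n$.

Now add two *probes*. These are too poor to be mistaken for the best action, but one measures the sum of the rivals' means and the other their difference. Suppose that, per unit of regret, the probes gather $b^2$ times as much evidence against each rival as playing that rival would, where $b$ is slightly below one. Using only probes costs $(2/(b^2L))\log n$, which is about half as much.

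When IDS explores, it scores the two rivals in proportion to $q_{n,1}$ and $q_{n,2}$, and a probe in proportion to $b^2$. It therefore uses a probe only when $\max_aq_{n,a}\le b^2$. If $q_n$ converged to $(1/2,1/2)$, this would eventually always be so.

Equal evidence, however, says only that $\log\alpha_{n,1}\sim\log\alpha_{n,2}$. The difference of these logarithms keeps receiving Gaussian shocks of a fixed size. For large $L$, the posterior is almost always concerned with a single rival, and IDS examines that rival directly.

## 5 Main Theoretical Results

The first theorem bounds the loss of IDS on every instance. The bounds depend on neither the number of actions nor the gaps.

**Theorem 1.** *Suppose Assumption 1 holds. Under IDS, with either gain and any nondegenerate Gaussian prior, the following hold with probability 1.*

1. *The posterior error probability satisfies $\varepsilon_n=n^{-1+o(1)}$.*
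2. *The regret satisfies*
$$
c^*\le\liminf_{n\to\infty}\frac{R_n}{\log n}\le(d-1)\,c^*,\qquad\limsup_{n\to\infty}\frac{R_n}{\log n}\le4(d-1)\,c^*.
$$
3. *If $d=2$, then $R_n/\log n\to c^*$.*

The second theorem shows that IDS is suboptimal and that $d-1$ cannot be improved. Let $\theta^\circ=(1,0,\dots,0)$.

**Theorem 2.** *Fix $d\ge3$ and $\eta>0$. For each $L>0$ there are a set $\mathcal X_L\subset\mathbb R^d$ of $2^{d-2}+d$ actions, a neighborhood $\Theta_L$ of $\theta^\circ$, and a constant $\chi_L>1$ with the following properties.*

1. *For every $\theta^*\in\Theta_L$, Assumption 1 holds, and IDS with either gain and any nondegenerate Gaussian prior satisfies*
$$
\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\chi_L\,c^*\ \text{ almost surely},\qquad\liminf_{n\to\infty}\frac{\mathbf ER_n}{\log n}\ge\chi_L\,c^*.
$$
2. *For all sufficiently large $L$, $\chi_L\ge d-1-\eta$.*
3. *As $L\to0$, the diameter of $\mathcal X_L$ and all gaps tend to zero.*

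Theorem 1 follows from Propositions 2, 4 and 5. Theorem 2 is derived in Section 6.6 from Propositions 6 and 7. The propositions are proved in the appendix.

## 6 Analysis

### 6.1 Asymptotic Notation

Statements about sample paths hold almost surely under $\theta^*$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio is eventually bounded above and away from zero. Unless stated otherwise, $c$ and $C$ are positive constants that may depend on the instance, the prior and the sample path. We drop the index $n$ when it is clear.

### 6.2 Characterizing the Optimal Allocation

Playing $x^*$ costs nothing, so the design problem lives on the orthogonal complement $U$ of $x^*$, which has dimension $m=d-1$. Let $P$ be the orthogonal projection onto $U$. For suboptimal actions $a$ and $x$, and a distribution $p$ on the suboptimal actions, define

$$
y_a=\frac{Pa}{\Delta_a},\qquad z_x=\frac{Px}{\sqrt{\Delta_x}},\qquad A(p)=\sum_{x\ne x^*}p_xz_xz_x^\top.
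$$

Operators on $U$ are inverted on $U$ and extended by zero. As $w_{x^*}\to\infty$, the matrix $V(w)^{-1}$ decreases to $(PV(w)P)^{-1}$. Substituting $p_x\propto w_x\Delta_x$ in (1) gives

$$
c^*=2\min_p\max_{a\ne x^*}y_a^\top A(p)^{-1}y_a.\tag{5}
$$

The $y_a$ span $U$, so the minimum is attained at some $p^*$ with $A(p^*)$ nonsingular.

The corresponding quantities along a sample path are

$$
A_n=PV_nP,\qquad M_n=A_n^{-1},\qquad f_{n,a}=y_a^\top M_ny_a,\qquad f_n=\max_{a\ne x^*}f_{n,a}.
$$

Playing $x^*$ changes none of them. Playing $x\ne x^*$ adds $\Delta_xz_xz_x^\top$ to $A_n$ and adds $\Delta_x$ to $R_n$. Hence $f_n$ is nonincreasing. Also $f_n\asymp\|M_n\|$, because the $y_a$ span $U$.

### 6.3 Posterior Consistency

IDS has no forced exploration, but it learns every direction.

**Proposition 1.** *Under IDS, $\Sigma_n\to0$, $\hat\theta_n\to\theta^*$, $S_n\to\infty$ and $S_n/n\to0$.*

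### 6.4 Posterior Large Deviations

Define the *evidence against* $a\ne x^*$, and the least evidence, by

$$
\ell_{n,a}=\frac{\langle x^*-a,\hat\theta_n\rangle^2}{2(a-x^*)^\top\Sigma_n(a-x^*)},\qquad\ell_n=\min_{a\ne x^*}\ell_{n,a}.
$$

The *challengers* are the actions in $\mathcal C_n=\{a\ne x^*:\ell_{n,a}\le\ell_n+\sqrt{\ell_n}\}$. Let

$$
\nu_{n,a}=M_ny_a/f_n,\qquad G_n(z)=\sum_{a\ne x^*}q_{n,a}\langle z,\nu_{n,a}\rangle^2.
$$

The vectors $\nu_{n,a}$ are bounded. For a challenger $a$, the vector $\nu_{n,a}$ approximates the most plausible displacement of $\hat\theta_n$ that makes $a$ as good as $x^*$.

**Proposition 2.** *Under IDS:*

*(a) $\|\Sigma_n-M_n\|=O(1/n)=o(f_n)$, and $\log(1/\varepsilon_n)\sim\log(1/\delta_n)\sim\ell_n\sim1/(2f_n)\to\infty$.*

*(b) Eventually $q_{n,a}\le e^{-(\ell_{n,a}-\ell_n)}$, so $q_n(\mathcal C_n)\to1$. Moreover, $f_{n,a}/f_n\to1$ uniformly over $a\in\mathcal C_n$.*

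*(c) For either gain and every action $x$, $g_n(x)=\tfrac12\varepsilon_n\big(G_n(x)+o(1)\big)$.*

Part (b) is the linear counterpart of Russo's principle that an over-examined alternative has negligible posterior weight. Part (c) says that the gain is determined, to leading order, by the posterior conditioned on the leader being wrong.

### 6.5 Regret of the Top-Two Rule

Combining Proposition 2 with Lemma 1 identifies what IDS does.

**Proposition 3.** *Along the exploration rounds,*

$$
G_n(z_{X_n})\ge\max_{x\ne x^*}G_n(z_x)-o(1).\tag{6}
$$

*For all large $n$,*

$$
c\,\delta_n-C\ell_n/n\ \le\ 1-\psi_n(x^*)\ \le\ C\delta_n.\tag{7}
$$

So IDS tosses a heavily biased coin between the leader and an action aimed at the current challengers. Inequality (6) controls the price it pays per unit of evidence.

**Proposition 4.** *Under IDS,*

$$
c^*\le\liminf 2f_nR_n\le m\,c^*,\qquad\limsup2f_nR_n\le4m\,c^*.
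$$

*If $m=1$, then $2f_nR_n\to c^*$.*

Inequality (7) controls how much evidence it buys.

**Proposition 5.** *Under IDS, $1/(2f_n)\sim\log n$.*

Together with Proposition 2(a), these two propositions prove Theorem 1.

### 6.6 Instances Where Equal Evidence Is Expensive

Let $m\ge2$. Let $\bar h_a$ range over the $2^{m-1}$ vectors in $\{\pm m^{-1/2}\}^m$ with positive first coordinate. We rotate them slightly:

$$
h_a=e^{\rho J}\bar h_a,\qquad J_{ij}=\operatorname{sign}(j-i)\,2^{i+j}.
$$

The matrix $J$ is antisymmetric. Hence the $h_a$ are unit vectors, and the average of $h_ah_a^\top$ is $I/m$. The rotation ensures that a probe never affects two rivals identically.

Put $\Lambda=2m^2$ and take $b\in[0.9,1)$. The set $\mathcal X_L\subset\mathbb R\times\mathbb R^m$ consists of

- the action $x^*=(1,0)$;
- the *rivals* $(1-L,\ \sqrt L\,h_a)$;
- the *probes* $(1-\Lambda L,\ b\sqrt{\Lambda Lm}\,e_i)$, for $i=1,\dots,m$.

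Under $\theta^\circ$, rivals have gap $L$ and probes have gap $\Lambda L$. Let $\Theta_L$ be the open set on which every gap has relative error less than $\omega$ from these values, where $0<\omega\le\rho^2$.

We index exploration rounds by $s=1,2,\dots$ and call them *steps*. Let $B_s$ be the value of $A_n/L$ at the start of step $s$. Its distance from a multiple of the identity is measured by

$$
\mathrm{off}_s=\frac{\|B_s-\operatorname{diag}B_s\|}{s},\qquad\mathrm{spr}_s=\max_{i,j}\frac{(B_s)_{ii}-(B_s)_{jj}}{s}.
$$

The next result shows that IDS balances the design however $q_n$ fluctuates.

**Proposition 6.** *There is $b_0<1$, depending only on $m$, such that the following holds for every $b\in(b_0,1)$ and all sufficiently small $\rho$. For every $L$, every $\theta^*\in\Theta_L$ and every prior,*

$$
\limsup_s\mathrm{off}_s\le C\rho^2,\qquad\limsup_s\mathrm{spr}_s\le C\rho,
$$

*where $C$ depends only on $m$.*

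Once the design is balanced, a probe is played only when two rivals are nearly tied. The noise in the probe's own observation tends to break such ties. Let $\varphi_s$ be the fraction of probes among the first $s$ steps.

**Proposition 7.** *In the setting of Proposition 6, for every integer $K\ge1$,*

$$
\limsup_s\varphi_s\le\bar\varphi:=\frac{K\pi+1}{K+1}<1.
$$

*Here $\pi<1$ depends only on $(m,b,\rho,K,L)$, and $\pi\to0$ as $L\to\infty$.*

*Proof of Theorem 2.* The constants in $O(\omega)$ below depend only on $m$. Up to factors $1+O(\omega)$,

$$
\begin{aligned}
&y=h_a/\sqrt L,&&z=h_a&&\text{for a rival},\\
&y=b\sqrt{m/(\Lambda L)}\,e_i,&&z=b\sqrt m\,e_i&&\text{for a probe}.
\end{aligned}\tag{8}
$$

Taking $p$ uniform on the probes in (5) gives

$$
c^*\le\frac{2+O(\omega)}{b^2L}.\tag{9}
$$

Averaging over the rivals gives

$$
(1+O(\omega))\,Lf_n\ge\frac{\operatorname{tr}M_n}{m}\ge\frac{m}{\operatorname{tr}A_n}.
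$$

After $s$ steps,

$$
\operatorname{tr}A_n=Ls(1-\varphi_s+b^2m\Lambda\varphi_s)+O(1),\qquad R_n\ge(1-\omega)Ls(1-\varphi_s+\Lambda\varphi_s).
$$

Define

$$
\chi(\varphi)=b^2m\,\frac{1-\varphi+\Lambda\varphi}{1-\varphi+b^2m\Lambda\varphi}.
$$

Since $b^2m>1$, this function decreases strictly from $\chi(0)=b^2m$ to $\chi(1)=1$. Propositions 5 and 7 now give

$$
\liminf_n\frac{R_n}{c^*\log n}\ge(1-O(\omega))\,\chi(\bar\varphi).
$$

Choose $b\in(b_0,1)$ with $b^2m>m-\eta$. Then choose $\rho$ as the propositions require, and $K$ with $\chi(1/(K+1))>m-\eta$. We have $\chi(\bar\varphi)>1$ for every $L$, and $\chi(\bar\varphi)>m-\eta$ for large $L$.

Since $\bar\varphi$ does not depend on $\omega$, we can choose $\omega=\omega(L)$ small enough to preserve these strict inequalities. Fatou's lemma gives the bound in expectation. Part 3 is immediate from the construction. ∎

## 7 Extensions and Open Problems

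Viewing IDS as a top-two rule explains why its loss is bounded in terms of the dimension, and why that bound is attained. Several questions remain.

**Expected regret.** Theorem 2 rules out optimality in expectation. Upper bounds in expectation would require control of rare paths on which the posterior is badly misled, and our proofs do not provide this.

**The upper limit.** We do not know whether $R_n/\log n$ always converges. The worst case of $\limsup R_n/(c^*\log n)$ lies between $d-1$ and $4(d-1)$.

**Fewer actions.** Our sharp instances have exponentially many actions. It would be useful to know whether $O(d)$ actions suffice.

**Stabilizing the weights.** The loss comes from fluctuations of $q_n$, which the vanishing learning rate of Kirschner et al. (2021) suppresses. Averaging the Bayesian gain over recent exploration rounds might have the same effect. We have not analyzed that rule.

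## A Outline

Appendix B states three known facts and two estimates that hold under any policy. Appendix C proves Propositions 1 and 2. Appendix D proves Propositions 3–5. Appendix E proves Propositions 6 and 7.

## B Preliminaries

**Fact 1** (Lévy; see Williams, 1991, 12.15). *Let $E_n$ be events adapted to a filtration $(\mathcal F_n)$. Almost surely, $\sum_n\mathbf 1_{E_n}$ and $\sum_n\mathbf P(E_n\mid\mathcal F_{n-1})$ are both finite or both infinite. In the second case, the ratio of their partial sums tends to one.*

**Fact 2** (Gaussian strong data processing; Erkip and Cover, 1998). *If $(T,Y)$ is jointly Gaussian with correlation $\varrho$, and $Q\to T\to Y$ is a Markov chain, then $I(Q;Y)\le\varrho^2I(Q;T)$.*

**Fact 3** (Jacobi; see Ben-Tal and Teboulle, 1990). *Let $V=\sum_jw_ju_ju_j^\top$ be a nonsingular finite sum with $w_j\ge0$, and let $t_j$ be real numbers. Then $V^{-1}\sum_jw_jt_ju_j$ is a convex combination of the solutions of the nonsingular $d\times d$ subsystems of $\{\langle u_j,\theta\rangle=t_j\}$.*

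Write $H(\alpha_n)$ for the entropy of $\alpha_n$.

**Lemma 2.** *With $\sigma^2=x^\top\Sigma_nx$,*

$$
\frac{v_n(x)}{2(1+\sigma^2)}\le I_n(x)\le\sigma^2H(\alpha_n).
$$

*Hence both gains satisfy $c\,v_n(x)\le g_n(x)\le C\sigma^2H(\alpha_n)$. Also $\delta_n^2\le\sum_xv_n(x)$.*

*Proof.* The predictive law of the observation is Gaussian with variance $1+\sigma^2$. Any law whose mean differs from the predictive mean by $t$ has relative entropy at least $t^2/(2(1+\sigma^2))$ with respect to it. Averaging over the values of $x(\theta)$ gives the first inequality. The second is Fact 2 with $Q=x(\theta)$ and $T=\langle x,\theta\rangle$. The bounds on $g_n$ follow because $\sigma^2\le x^\top\Sigma_1x$.

The last claim is the usual information-ratio computation of Russo and Van Roy:

$$
\delta\le\sum_x\alpha_xr(x)=\sum_x\alpha_x\langle x,\mathbf E_n[\theta\mid x(\theta)=x]-\hat\theta\rangle\le\sum_x\sqrt{\alpha_xv(x)}\le\Big(\sum_xv(x)\Big)^{1/2}.\qquad∎
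$$

**Lemma 3.** *Under any policy, $N_{n,x}|\Sigma_nx|\le C$ for every action $x$, and*

$$
|\hat\theta_n-\theta^*|\le C\|\Sigma_n\|^{1/3},\qquad(\hat\theta_n-\theta^*)^\top V_n(\hat\theta_n-\theta^*)=O(\log\log n).
$$

*Proof.* Write $\Sigma_1^{-1}$ as a sum of $d$ rank-one matrices. Then $V_n$ has the form in Fact 3 for a fixed finite family of vectors. Take $t_j=1$ for the action $x$ and $t_j=0$ otherwise. This places $N_{n,x}\Sigma_nx$ in a fixed polytope.

Let $\zeta_x$ be the total noise observed on plays of $x$ before round $n$, and let $u_0=\Sigma_1^{-1}(\hat\theta_1-\theta^*)$. Then

$$
\hat\theta_n-\theta^*=\Sigma_n\Big(u_0+\sum_x\zeta_xx\Big).\tag{10}
$$

The law of the iterated logarithm gives $\zeta_x^2\le CN_x\log\log(N_x+3)$. For $N_x\ge1$, it follows that

$$
|\zeta_x\Sigma_nx|\le CN_x^{2/3}\min(1/N_x,\|\Sigma_n\|)\le C\|\Sigma_n\|^{1/3}.
$$

Since $\|\Sigma_n\|$ is bounded, the term $\Sigma_nu_0$ obeys the same bound. This proves the first estimate. The second follows from (10) and $x^\top\Sigma_nx\le1/N_x$. ∎

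## C Posterior Concentration

### C.1 Proof of Proposition 1

Let $\mathcal J$ be the set of actions played infinitely often, and let $E$ be its span. Suppose $E\ne\mathbb R^d$.

For a vector $u\notin E$, let $u'$ be its component orthogonal to $E$. Then $u'^\top V_nu'$ is bounded, so

$$
u^\top\Sigma_nu\ge\frac{\langle u,u'\rangle^2}{u'^\top V_nu'}\ge c.
$$

For every action $a$ there is an action $a'$ with $a'-a\notin E$. Indeed, take $a'\notin E$ if $a\in E$, and take $a'\in\mathcal J$ otherwise. Since $\hat\theta_n$ is bounded by Lemma 3,

$$
r_n(a)\ge\mathbf E_n\langle a'-a,\theta\rangle^+\ge c.
$$

Thus $\delta_n\ge c$, while $r_n$ is bounded. Lemma 2 and (4) give $\bar g_n\ge c$. On the other hand, Lemma 2 shows that $g_n$ is bounded and tends to zero on $\mathcal J$. Hence $\psi_n(\mathcal X\setminus\mathcal J)\ge c$ eventually, which contradicts Fact 1.

So $\mathcal J$ spans $\mathbb R^d$. This gives $\Sigma_n\to0$, and also $S_n\to\infty$ because $d\ge2$. Lemma 3 gives $\hat\theta_n\to\theta^*$, so $r_n(x)\to\Delta_x$ for every $x$. Eventually $\delta_n=r_n(x^*)$, which tends to zero. The first bound in (4) now gives

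$$
1-\psi_n(x^*)\le C\delta_n\to0.\tag{11}
$$

By Fact 1, $S_n/n\to0$. ∎

### C.2 Proof of Proposition 2

*Step 1: Parts (a) and (b).* The matrix $M$ is the posterior covariance of $\theta$ given $\langle x^*,\theta\rangle$. Therefore

$$
M=\Sigma-\frac{\Sigma x^*x^{*\top}\Sigma}{x^{*\top}\Sigma x^*}.\tag{12}
$$

Since $N_{n,x^*}\sim n$, Lemma 3 gives $|\Sigma x^*|=O(1/n)$. Since $\|V_n\|\le Cn$, we have $x^{*\top}\Sigma x^*\ge c/n$. Hence $\|\Sigma-M\|=O(1/n)$. This is $o(f)$, because $f\ge c/(1+S_n)$ and $S_n=o(n)$.

For $a\ne x^*$, put

$$
u_a=a-x^*,\qquad\gamma_a=-\langle u_a,\hat\theta\rangle,\qquad\sigma_a^2=u_a^\top\Sigma u_a.
$$

Then $\gamma_a\to\Delta_a$ and $\sigma_a^2=\Delta_a^2f_a+o(f)$, so $1/(2\ell_a)=f_a+o(f)$. It follows that $\ell\sim1/(2f)\to\infty$, that $f_a/f\to1$ on $\mathcal C$, and that $\|\Sigma\|=O(1/\ell)$.

Let $H_a=\{\theta:\langle u_a,\theta\rangle>0\}$. For large $n$, $\Pi_n(H_a)=\mathbf P(Z>\sqrt{2\ell_a})$. Moreover,

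$$
\alpha_a\le\Pi_n(H_a)\le\varepsilon\le\sum_{a'\ne x^*}\Pi_n(H_{a'}).
$$

Thus $\log(1/\varepsilon)\sim\ell$. The function $e^{t^2/2}\mathbf P(Z>t)$ is decreasing, so $q_a\le e^{-(\ell_a-\ell)}$.

Finally, $\delta=\mathbf E_n\max_a\langle u_a,\theta\rangle^+$ lies between the maximum and the sum of the quantities

$$
\mathbf E_n\langle u_a,\theta\rangle^+=\frac{\gamma_a}{\sqrt{2\ell_a}}\,\mathbf E\big(Z-\sqrt{2\ell_a}\big)^+=e^{-(1+o(1))\ell_a}.
$$

Hence $\log(1/\delta)\sim\ell$.

*Step 2: The posterior given that the leader is wrong.* Let $\mathbf E'$ denote posterior expectation given $x(\theta)\ne x^*$. Fix $\lambda>0$. Once $4\lambda\|\Sigma\|\le1$, Jensen's inequality gives

$$
\mathbf E'e^{\lambda|\theta-\hat\theta|^2}\le\Big(\varepsilon^{-1}\mathbf E_ne^{|\theta-\hat\theta|^2/(4\|\Sigma\|)}\Big)^{4\lambda\|\Sigma\|}\le\big(2^{d/2}/\varepsilon\big)^{4\lambda\|\Sigma\|}=O(1).\tag{13}
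$$

For a challenger $a$, write

$$
\theta-\hat\theta=\frac{\Sigma u_a}{\sigma_a^2}(\gamma_a+T)+\theta^\perp,\qquad T=\langle u_a,\theta\rangle.
$$

Here $\theta^\perp$ is a centered Gaussian vector, independent of $T$, with covariance at most $\Sigma$. The Gaussian overshoot bound gives $\mathbf E_n[T\mid T>0]\le\sigma_a^2/\gamma_a\to0$. Step 1 gives $\gamma_a\Sigma u_a/\sigma_a^2=\nu_a+o(1)$. Since $\Pi_n(H_a)\le\varepsilon$, we obtain, for each fixed $t>0$,

$$
\Pi_n\big(x(\theta)=a,\ |\theta-\hat\theta-\nu_a|>t\big)\le\Pi_n\big(H_a\cap\{|\theta-\hat\theta-\nu_a|>t\}\big)=o(\varepsilon).
$$

The suboptimal actions outside $\mathcal C$ have total probability $o(\varepsilon)$. The bound (13) supplies uniform integrability, so

$$
\mathbf E'|\theta-\hat\theta-\nu_{x(\theta)}|^2\to0.\tag{14}
$$

*Step 3: The variance gain.* By (14) and conditional Jensen, the terms of $v(x)$ with $a\ne x^*$ sum to $\varepsilon(G(x)+o(1))$. The remaining term is $O(\varepsilon^2)$, because

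$$
\mathbf E_n[\theta-\hat\theta\mid x(\theta)=x^*]=-\frac{\varepsilon}{1-\varepsilon}\,\mathbf E'[\theta-\hat\theta]=O(\varepsilon).
$$

This proves (c) for $g=v/2$.

*Step 4: Mutual information.* Lemma 2 and Step 3 give the lower bound in (c).

For the upper bound, let $\mu=\langle x,\theta-\hat\theta\rangle$ and $\sigma^2=x^\top\Sigma x$. The centered observation $\mu+Z$ has law $Q=N(0,1+\sigma^2)$. Let $Q_a$ be its law given $x(\theta)=a$, and $Q'$ its law given $x(\theta)\ne x^*$. Then $I(x)=\sum_a\alpha_a\mathrm{KL}(Q_a\|Q)$.

Relative entropy is convex, and $\mathrm{KL}(N(\mu,1)\|Q)\le(\mu^2+\sigma^2)/2$. By (14),

$$
\sum_{a\ne x^*}\alpha_a\mathrm{KL}(Q_a\|Q)\le\frac\varepsilon2\big(\mathbf E'\mu^2+\sigma^2\big)=\frac\varepsilon2\big(G(x)+o(1)\big).
$$

For the remaining term, use the identity $Q=(1-\varepsilon)Q_{x^*}+\varepsilon Q'$, convexity of the chi-squared divergence $D_{\chi^2}$, and (13):

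$$
\mathrm{KL}(Q_{x^*}\|Q)\le D_{\chi^2}(Q_{x^*}\|Q)=\frac{\varepsilon^2D_{\chi^2}(Q'\|Q)}{(1-\varepsilon)^2}\le\frac{\varepsilon^2\sqrt{1+\sigma^2}\ \mathbf E'e^{\mu^2}}{(1-\varepsilon)^2}=O(\varepsilon^2).\qquad∎
$$

## D Analysis of the Top-Two Rule

### D.1 Proof of Proposition 3

Suppose $x\ne x^*$ has $\psi_n(x)>0$, and let $x'\ne x^*$. For large $n$, (3) gives

$$
\frac{g(x)}{2r(x)-\bar r}=\frac{\bar g}{\bar r}\ge\frac{g(x')}{2r(x')-\bar r}.
$$

The outer denominators converge to $2\Delta_x$ and $2\Delta_{x'}$. Since $G(x)/\Delta_x=G(z_x)$ is bounded, Proposition 2(c) yields (6).

The upper bound in (7) is (11). For the lower bound, choose a challenger $a$ with $q_a\ge1/(2k)$. Then $\langle a,\nu_a\rangle=\Delta_af_a/f$ is bounded away from zero, so $g(a)\ge c\varepsilon$. By (4), $\bar g\ge c\delta\varepsilon$.

Next, $H(\alpha)\le\varepsilon\log(ek/\varepsilon)\le C\varepsilon\ell$ and $x^{*\top}\Sigma x^*\le C/n$. Lemma 2 gives $g(x^*)\le C\varepsilon\ell/n$. Every other action has gain $O(\varepsilon)$. Therefore

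$$
c\delta\varepsilon\le\bar g\le C\varepsilon\ell/n+C\varepsilon(1-\psi_n(x^*)).\qquad∎
$$

### D.2 Proof of Proposition 4

*Step 1: The lower bound.* The prior term $A_1$ is dominated by a multiple of $A(p^*)$. So $A_n\preceq(R_n+C)A(p)$ for some distribution $p$ depending on $n$. By (5), $2f_n(R_n+C)\ge c^*$. Since $f_n\to0$, the lower bound follows.

*Step 2: Normalization.* Apply an invertible linear map of $U$ to all $y_a$ and $z_x$, with the corresponding congruence on $A_n$. This preserves $f_{n,a}$ and $\langle z_x,\nu_{n,a}\rangle$. We may therefore assume that $A(p^*)=(2/c^*)I$. Then (5) gives $|y_a|\le1$.

Let $D=\sum_aq_a|\nu_a|^2$. By Proposition 2(b),

$$
D\ge\sum_aq_a\langle y_a,\nu_a\rangle^2=\sum_aq_a(f_a/f)^2=1-o(1).
$$

The maximum in (6) is at least the average under $p^*$. Thus, in an exploration round with $z=z_{X_n}$,

$$
\sum_aq_a\langle z,\nu_a\rangle^2\ge(1-o(1))\,\frac{2D}{c^*}.\tag{15}
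$$

*Step 3: The lower limit.* Cauchy–Schwarz gives

$$
\langle z,\nu_a\rangle^2\le\frac{(z^\top Mz)f_a}{f^2}\le\frac{z^\top Mz}{f}.
$$

By (15), $z^\top Mz\ge(1-o(1))\,2f/c^*$. An exploration round with gap $\Delta$ therefore increases $\log\det A_n$ by

$$
\log(1+\Delta z^\top Mz)\ge(1-o(1))\,\frac{2f_n\Delta}{c^*}.
$$

Suppose that eventually $2f_nR_n\ge m'c^*$ for some $m'>m$. The increase is then at least $(m'-o(1))\log(R_{n+1}/R_n)$. Summing gives $\log\det A_n\ge(m'-o(1))\log R_n$. This contradicts $\log\det A_n\le m\log R_n+O(1)$.

*Step 4: The upper limit.* Fix a round $N$ and put $\lambda=1/f_N$. For an exploration round $n<N$, let $B=A_n+\lambda I$. Since $1/f_n\le\lambda$,

$$
|B\nu_a|=|y_a/f_n+\lambda\nu_a|\le\lambda(1+|\nu_a|).
$$

Hence $\sum_aq_a|B\nu_a|^2\le2\lambda^2(1+D)\le(4+o(1))\lambda^2D$. Combining this with (15) and $|\langle z,\nu_a\rangle|\le|B^{-1}z|\,|B\nu_a|$ gives

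$$
|B^{-1}z|^2\ge\frac{1-o(1)}{2c^*\lambda^2}.
$$

By the Sherman–Morrison formula, this round decreases $\operatorname{tr}(A_n+\lambda I)^{-1}$ by

$$
\frac{\Delta|B^{-1}z|^2}{1+\Delta z^\top B^{-1}z}\ge\frac{(1-o(1))\Delta}{2c^*\lambda^2}.
$$

We used $B^{-1}\preceq M_n\to0$. All the $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $N>n$.

The trace is positive and starts below $m/\lambda$. Summing over the exploration rounds before $N$ gives $(1-o(1))R_N\le2mc^*\lambda$. Equivalently, $2f_NR_N\le(4+o(1))mc^*$.

*Step 5: The case $m=1$.* Here $G(z)=Dz^2$. By (6), IDS eventually explores only actions that maximize $z_x^2$. Hence $A_n\sim R_n\max_xz_x^2$, and

$$
2f_nR_n\to\frac{2\max_ay_a^2}{\max_xz_x^2}=c^*.\qquad∎
$$

### D.3 Proof of Proposition 5

Fix $\eta\in(0,1/2)$. By (7) and Proposition 2(a),

$$
\sum_n(1-\psi_n(x^*))\,\mathbf 1\{\ell_n\ge(1+\eta)\log n\}<\infty.
$$

By Fact 1, all but finitely many exploration rounds $t$ have $\ell_t<(1+\eta)\log t$. Each round increases $1/f$ by at most a constant, because $M_{t+1}\succeq M_t/(1+X_t^\top M_tX_t)$. Considering the last exploration round before $n$ gives

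$$
1/(2f_n)\le(1+\eta+o(1))\log n.
$$

Conversely, suppose that $1/(2f_n)\le(1-2\eta)\log n$ for infinitely many $n$. For such $n$ and all $t\in[n/2,n]$, monotonicity of $f$ gives $\ell_t\le(1-2\eta+o(1))\log n$. By (7), $1-\psi_t(x^*)\ge n^{-1+\eta}$ on this range when $n$ is large. Fact 1 then gives $S_n\ge n^\eta/3$.

But Proposition 4 gives $S_n=O(R_n)=O(1/f_n)=O(\log n)$, a contradiction. ∎

## E Analysis of the Hard Instances

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ terms involving $\rho$ or $\omega$ depend only on $m$. Inequalities hold for all sufficiently large $s$. How large $s$ must be may depend on every parameter and on the sample path.

### E.1 Proof of Proposition 6

Write $B=B_s$, $W=B^{-1}=LM$, $\tau=\operatorname{tr}W/m$ and $F=\max_ah_a^\top Wh_a$. Since the average of $h_ah_a^\top$ is $I/m$,

$$
\|W\|/m\le\tau\le F\le\|W\|.
$$

*Step 1: A compact region.* By (8), up to factors $1+O(\omega)$, the quantity $L^2f_a$ equals $h_a^\top Wh_a$ for a rival. For a probe it equals $b^2mW_{ii}/\Lambda\le F/2$. Thus $L^2f=(1+O(\omega))F$. By Proposition 2(b), every challenger is a rival and satisfies

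$$
h_a^\top Wh_a\ge(1-C\rho^2)F.\tag{16}
$$

Proposition 4 and (9) give $sF\le C$. Also $\operatorname{tr}B\le Cs$. So the spectrum of $B/s$ lies in $[\kappa,1/\kappa]$, where $\kappa\in(0,1)$ depends only on $m$. Set $b_0=\max(0.9,\ 1-\kappa^2/m)$.

By (6) and (8), the action played maximizes, up to an additive error $C\rho^2$, the score

$$
G^\circ(z)=F^{-2}\sum_{a\in\mathcal C}q_a\langle z,Wh_a\rangle^2,\qquad z\in\{h_a\}_a\cup\{b\sqrt m\,e_i\}_i.\tag{17}
$$

Decompose $W=\tau I+W_{\rm d}+W_{\rm o}$, where $W_{\rm d}$ is diagonal with trace zero and $W_{\rm o}$ has zero diagonal. On symmetric matrices with spectrum in $[\kappa,1/\kappa]$, inversion is bi-Lipschitz. It preserves diagonal matrices and multiples of the identity. Therefore

$$
c\,\mathrm{off}_s\le s\|W_{\rm o}\|\le C\,\mathrm{off}_s,\qquad s\|W_{\rm d}\|\le C(\mathrm{spr}_s+\mathrm{off}_s).\tag{18}
$$

Since $\bar h_a^\top W_{\rm d}\bar h_a=0$ and $|h_a-\bar h_a|\le C\rho$,

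$$
h_a^\top Wh_a=\tau+h_a^\top W_{\rm o}h_a+O(\rho\|W_{\rm d}\|).\tag{19}
$$

*Step 2: A rival is played only when it is a challenger.* By (16), the average score of the probes is

$$
b^2F^{-2}\sum_{a\in\mathcal C}q_a|Wh_a|^2\ge b^2-C\rho^2.
$$

Suppose the rival with direction $h$ is played. Then some challenger $a$ satisfies $|h^\top Wh_a|\ge(b-C\rho^2)F$. For one choice of sign,

$$
(h\pm h_a)^\top W(h\pm h_a)\le2(1-b+C\rho^2)F.
$$

If $h\ne h_a$, then $|h\pm h_a|^2\ge4/m$, so the left side is at least $4\kappa^2F/m$. This is impossible for $b>b_0$ and small $\rho$. Hence $h=h_a$.

*Step 3: The off-diagonal entries.* Consider the potential

$$
\Phi(B)=\sum_i\log B_{ii}-\log\det B.
$$

It equals $\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of the correlation matrix of $B$. These lie in $[\kappa^2,\kappa^{-2}]$, so

$$
c\,\mathrm{off}_s^2\le\Phi(B_s)\le C\,\mathrm{off}_s^2.\tag{20}
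$$

The derivative of $\Phi$ in the direction $e_ie_i^\top$ is $1/B_{ii}-(B^{-1})_{ii}$, which is nonpositive for every positive definite $B$. So a probe never increases $\Phi$.

When the rival $h$ is played, $\Phi$ changes by

$$
\sum_i\log\Big(1+\frac{h_i^2}{B_{ii}}\Big)-\log(1+h^\top Wh)\le-h^\top W_{\rm o}h+Cs^{-2}.\tag{21}
$$

Fix $i\ne j$, and average $\bar h_a^\top W_{\rm o}\bar h_a$ over those $a$ for which $\bar h_{a,i}\bar h_{a,j}$ has the sign of $W_{ij}$. All other pairs of coordinates cancel, leaving $2|W_{ij}|/m$. For small $\rho$, it follows that $\max_ah_a^\top W_{\rm o}h_a\ge c\|W_{\rm o}\|$.

By Step 2, the played rival satisfies (16). Combining this with (18) and (19) gives, for small $\rho$,

$$
s\,h^\top W_{\rm o}h\ge c\,\mathrm{off}_s-C\rho(\mathrm{spr}_s+\rho).
$$

Let $\mathrm{off}_\infty$ and $\mathrm{spr}_\infty$ denote upper limits. Put $\vartheta=C'\rho(\mathrm{spr}_\infty+\rho)$, with $C'$ a sufficiently large constant depending on $m$. By (21), a rival step with $\mathrm{off}_s\ge\vartheta$ decreases $\Phi$ by at least $\rho^2/s$.

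We claim that $\mathrm{off}_s<\vartheta$ infinitely often. Otherwise, the sum of $1/s$ over rival steps is finite. By Kronecker's lemma, rival steps then have density zero. Only rival steps change off-diagonal entries, so $\mathrm{off}_s\to0$, a contradiction.

The potential can increase only at steps with $\mathrm{off}_s<\vartheta$, and then only by $O(1/s)$. By (20), $\limsup\Phi(B_s)\le C\vartheta^2$. Therefore

$$
\mathrm{off}_\infty\le C\rho(\mathrm{spr}_\infty+\rho).\tag{22}
$$

*Step 4: The diagonal entries.* This step follows the over-allocation argument of Russo (2020). For every rival $a$ and coordinate $j$,

$$
m(Wh_a)_j^2=B_{jj}^{-2}+O\big((\mathrm{off}_s+\rho)s^{-2}\big).
$$

If probe $i$ is played, comparing its score (17) with that of probe $j$ gives

$$
B_{ii}-B_{jj}\le C(\mathrm{off}_s+\rho)s.
$$

That play raises the difference by a constant. A rival step raises it by at most $C\rho$, and other probes do not raise it. Considering the last play of probe $i$ before step $s$, we obtain

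$$
\mathrm{spr}_\infty\le C(\mathrm{off}_\infty+\rho).\tag{23}
$$

If probe $i$ is played only finitely often, then $B_{ii}-B_{jj}\le C\rho s+O(1)$, so (23) is unaffected.

By Step 1, $\mathrm{spr}_\infty\le C$. Then (22) gives $\mathrm{off}_\infty\le C\rho$, and (23) gives $\mathrm{spr}_\infty\le C\rho$. A second use of (22) gives $\mathrm{off}_\infty\le C\rho^2$. ∎

### E.2 Proof of Proposition 7

By Proposition 6 and (18), $\|W_{\rm d}\|\le C\rho\tau$ and $\|W_{\rm o}\|\le C\rho^2\tau$.

*Step 1: A probe requires a near tie.* In (17), every probe has score at most $b^2+C\rho$. A challenger $a$ has score at least $q_a-C\rho$.

Let $a$ minimize $\ell_a$, and suppose a probe is played. For small $\rho$, we get $q_a\le b^2+C\rho\le b$. Some $a'\ne a$ therefore has $q_{a'}\ge(1-b)/k$. By Proposition 2(b),

$$
|\ell_{a'}-\ell_a|\le H_0:=\log\frac{k}{1-b}.\tag{24}
$$

Both $a$ and $a'$ are challengers, and hence rivals.

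*Step 2: A probe affects distinct rivals differently.* For a rival $a$ and a suboptimal action $x$, define

$$
t_{s,a}(x)=\langle x,My_a\rangle/f_a,
$$

evaluated at the start of step $s$. When $x$ is probe $i$, (19) gives

$$
t_{s,a}(x)=\Delta_a\,b\sqrt{\Lambda m}\,\frac{(Wh_a)_i}{h_a^\top Wh_a}=Lb\sqrt{\Lambda m}\,\frac{W_{ii}}{\tau}\big(h_{a,i}+O(\rho^2)\big).
$$

We claim that $|h_{a,i}-h_{a',i}|\ge c\rho$ whenever $a\ne a'$. This is clear if $\bar h_{a,i}\ne\bar h_{a',i}$. Otherwise,

$$
h_{a,i}-h_{a',i}=\rho\sum_{j\ne i}J_{ij}(\bar h_{a,j}-\bar h_{a',j})+O(\rho^2).
$$

The sum is $2/\sqrt m$ times a nonempty signed sum of distinct powers of two, so it is nonzero. This proves the claim. For small $\rho$, we conclude that

$$
|t_{s,a}(x)-t_{s,a'}(x)|\ge\sigma_0:=c\rho L\tag{25}
$$

for every probe $x$ and all distinct rivals $a,a'$.

*Step 3: How the evidence moves.* We first remove the effect of plays of $x^*$. Set

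$$
\xi=MV(\hat\theta-\theta^*),\qquad\tilde\ell_a=\frac{(1-\langle y_a,\xi\rangle)^2}{2f_a}.
$$

By (10) and $Mx^*=0$, these quantities change only in exploration rounds. By (12) and Lemma 3,

$$
\hat\theta-\theta^*-\xi=\frac{\Sigma x^*}{x^{*\top}\Sigma x^*}\langle x^*,\hat\theta-\theta^*\rangle=O\Big(\sqrt{\frac{\log\log n}{n}}\Big).
$$

Also $\|\Sigma-M\|=O(1/n)$. Appendix E.1 and Proposition 5 give $f_a\asymp1/s\asymp1/\log n$. It follows that $\ell_a-\tilde\ell_a\to0$. Lemma 3 gives $|\xi|=O(s^{-1/3})$.

Suppose step $s$ plays $x$, and write $\tilde Z_s$ for its observation noise. The rank-one update formulas are

$$
\xi'=\xi+\frac{Mx\,(\tilde Z_s-\langle x,\xi\rangle)}{1+x^\top Mx},\qquad f_a'=f_a-\frac{f_a^2\,t_{s,a}(x)^2}{1+x^\top Mx}.
$$

In particular, $1/f_a'-1/f_a=t_{s,a}(x)^2+O(1/s)$. Since $|\tilde Z_s|=O(\sqrt{\log s})$, substitution gives

$$
\tilde\ell_{s+1,a}-\tilde\ell_{s,a}=\tfrac12t_{s,a}(x)^2-t_{s,a}(x)\tilde Z_s+o(1).
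$$

The coefficients $t_{s,a}(x)$ change by $O(1/s)$ per step. For a word $\mathbf x=(x_0,\dots,x_{j-1})$ of suboptimal actions with $1\le j\le K$, define

$$
T_{s,a}(\mathbf x)=\tilde\ell_{s,a}+\sum_{i=0}^{j-1}\Big(\tfrac12t_{s,a}(x_i)^2-t_{s,a}(x_i)\tilde Z_{s+i}\Big).
$$

If steps $s,\dots,s+j-1$ play the word $\mathbf x$, then the evidence $\ell_a$ at the start of step $s+j$ equals $T_{s,a}(\mathbf x)+o(1)$.

*Step 4: Near ties are avoided with positive probability.* Let $E_s$ be the event that there are distinct rivals $a,a'$ and a word $\mathbf x$ of length at most $K$ such that

$$
|t_{s,a}(x_0)-t_{s,a'}(x_0)|\ge\sigma_0\qquad\text{and}\qquad|T_{s,a}(\mathbf x)-T_{s,a'}(\mathbf x)|\le H_0+1.
$$

The event ranges over all words, so its definition does not involve the actions that IDS goes on to choose.

Let $\mathcal G_s$ be the history up to and including the choice of action at step $s$, but excluding that step's observation. The variables $\tilde Z_s,\dots,\tilde Z_{s+K-1}$ are independent standard normals, independent of $\mathcal G_s$.

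Condition on $\mathcal G_s$ and on $\tilde Z_{s+1},\dots,\tilde Z_{s+K-1}$. There are at most $Kk^{K+2}$ triples $(a,a',\mathbf x)$. Each confines $\tilde Z_s$ to an interval of length at most $2(H_0+1)/\sigma_0$. Among sets of a given length, the centered interval has the largest Gaussian measure. Hence

$$
\mathbf P(E_s\mid\mathcal G_s)\le\pi:=\mathbf P\Big(|Z|\le\frac{Kk^{K+2}(H_0+1)}{\sigma_0}\Big)<1.
$$

Since $\sigma_0=c\rho L$, we have $\pi\to0$ as $L\to\infty$.

The event $E_s$ belongs to $\mathcal G_{s+K}$. Applying the strong law for bounded martingale differences along each residue class modulo $K$ gives

$$
\limsup_s\frac1s\sum_{r\le s}\mathbf 1_{E_r}\le\pi.
$$

*Step 5: Counting probes.* Suppose that probes are played at a sufficiently late step $r$ and at step $r+j$, where $1\le j\le K$. Then (24), (25) and Step 3 show that $E_r$ occurs.

So every sufficiently late probe at which $E_r$ fails is followed by $K$ consecutive rival steps. These blocks of rival steps are disjoint. Therefore

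$$
\varphi_s\le\pi+\frac{1-\varphi_s}{K}+o(1),
$$

which rearranges to $\limsup_s\varphi_s\le(K\pi+1)/(K+1)$. ∎
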